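# Correlation Clustering and Deterministic Sketches: A Tight Size–Approximation Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assadi, Khanna and Putterman showed that a randomized linear sketch of $\widetilde O(n)$ bits approximates correlation clustering as well as any polynomial-time algorithm does. For insertion-only streams, they obtained the same guarantee from a summary that is deterministic but not linear. We ask whether a summary can be both, and determine what this costs.

For every $\alpha\ge1$, the smallest deterministic linear sketch for $\alpha$-approximate correlation clustering on simple $n$-vertex graphs has size $\widetilde\Theta(n+n^2/\alpha^2)$. Thus a constant ratio requires storing essentially the whole graph, and the best ratio at size $\widetilde O(n)$ is $\widetilde\Theta(\sqrt n)$.

The lower bound follows from a general theorem on integer lattices. The kernel of any $s$-bit linear sketch on $N$ coordinates contains a $\{0,\pm1\}$-vector that agrees with a random rank-one sign matrix in all but $\widetilde O(\sqrt{sN})$ places.

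## 1 Introduction

In correlation clustering we partition the vertices of a simple graph. We pay one unit for each edge between clusters and one for each missing edge inside a cluster. This paper determines how well the problem can be solved from a fixed set of linear measurements that must work for all graphs at once.

### 1.1 A New Question: Does the Sketch Need Its Randomness?

Assadi, Khanna and Putterman [AKP25] introduced *de-sparsification*: from a small summary of $G$, build a simple graph with nearly the same cuts, and cluster that graph instead. They gave two such summaries of size $\widetilde O(n)$.

The first is a randomized linear sketch. It supports deletions, but its guarantee assumes that the input is independent of the sketching matrix. The second is deterministic, so it withstands an adversary who sees everything, but it supports only insertions. One would like both properties.

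> *How well can correlation clustering be approximated from a deterministic linear sketch?*

Counting gives no obstruction. A clustering takes only $O(n\log n)$ bits, and sparse recovery shows that one fixed matrix can handle a large family of signals under adversarial noise. Nevertheless, deterministic sketches must be large.

> **Result 1.** Every deterministic linear sketch for $\alpha$-approximate correlation clustering on simple graphs has size $\Omega\big(n\log n+n^2/(\alpha^2\log^{14}n)\big)$. This holds even if the recovery algorithm is randomized and has unlimited time.

This bound is tight for every $\alpha$, up to logarithmic factors.

> **Result 2.** For every $\alpha\ge1$ there is a deterministic linear sketch of size $\widetilde O(n+n^2/\alpha^2)$ for $\alpha$-approximate correlation clustering. For $5\le\alpha\le n^{1/4}$, recovery takes polynomial time.

### 1.2 Ternary Vectors in the Kernel of a Sketch

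Two simple graphs have the same sketch exactly when their difference lies in the kernel. This difference is *ternary*: its entries are in $\{0,\pm1\}$. The pigeonhole principle supplies many ternary kernel vectors, but we need one whose signs are prescribed by two clusterings. Clusterings are far too few for pigeonholing to find it.

Call a random vector $v\in\{\pm1\}^N$ **diffuse** if, for every $a\in\mathbb R^N$,
$$\Pr\big[\,|\langle a,v\rangle|>6\ln N\cdot\|a\|_2\,\big]\le N^{-2}.$$
A random rank-one sign matrix is diffuse, although it has only $O(\sqrt N)$ bits of entropy.

> **Result 3.** Let $\Lambda\subseteq\mathbb Z^N$ be a subgroup of index at most $e^s$, where $s\ge1$, and let $v$ be diffuse. With probability at least $1-1/N$, some ternary $z\in\Lambda$ differs from $v$ in only $O(\sqrt{sN}\log^7N)$ coordinates.

### 1.3 Implications for Cuts and Streams

The de-sparsifying sketch of [AKP25] cannot be derandomized, even if we allow a large additive error.

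**Corollary 1.1.** A deterministic linear sketch that estimates every cut of a simple graph within additive error $n^2/20$ has size $\Omega(n^2/\log^{14}n)$.

Result 1 also extends to non-linear algorithms for *strict turnstile streams*. In these streams edge multiplicities are always nonnegative, and we require the final graph to be simple.

**Corollary 1.2.** A deterministic one-pass $\alpha$-approximation algorithm for correlation clustering in strict turnstile streams uses $\Omega(n^2/(\alpha^2\log^{14}n))$ bits.

**Remark 1.3.** Our results have three limitations. The matrix in Result 2 is not explicit. For $\alpha>n^{1/4}$, our recovery algorithm takes exponential time. Finally, Corollary 1.2 uses very long streams whose intermediate graphs have parallel edges. If the graph must stay simple throughout, our lower bound covers only linear sketches.

### 1.4 Our Techniques

Over the reals, Result 3 is easy to believe. Projecting $v$ onto a subspace of codimension $s$ moves it by $\widetilde O(\sqrt s)$ in $\ell_2$, and hence by $\widetilde O(\sqrt{sN})$ in $\ell_1$. The difficulty is to land *exactly* in $\Lambda$ with *every* entry ternary. A single entry equal to $2$ makes the vector useless for simple graphs.

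We first set aside a sparse random set $R$ of coordinates. A determinant potential shows that, modulo $\Lambda$, almost every other coordinate acts like a short real vector on $R$. The reverse Minkowski theorem [RS24] then gives a lattice vector close to $v$ that is ternary outside $R$. Its entries on $R$ are polylogarithmic.

We then remove these large entries. We show that *every* $0/1$ vector on $R$ is congruent to a ternary vector on fresh coordinates. The key is a counting bound: after $\widetilde O(s)$ coordinates are reserved, any set has at most $e^d$ subsets of size $d$ that resist being moved.

The counting bound uses the growth of entropy under unions. This idea is due to Gilmer [Gil22], and Brakensiek and Guruswami [BG25] brought it to sparsification. The union bound that applies it follows the encoding arguments of [ALWZ21, PP24]. The determinant potential comes from the theory of stable lattices [Gra84].

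### 1.5 Related Work

Sketches for correlation clustering go back to [ACGMW15]. Recent work gives near-optimal turnstile cut sparsifiers [LMW26] and sketches for evaluating two-cluster solutions [LNSW26]. All these sketches are randomized. We know of no earlier bound beyond $\widetilde\Omega(n)$ for deterministic sketches with a constant ratio $\alpha>1$. Deterministic streaming lower bounds are known for other graph problems, such as coloring [ACK22].

The real analogue of Result 3 is close to the $\ell_1$-quotient property in compressed sensing [Woj10]. The nearest integer result is by Gribelyuk, Lin, Woodruff, Yu and Zhou [GLWYZ25]. They also pass to a dense sublattice of the kernel, and they lift real lower bounds to inputs with polynomially large entries. Our inputs must be Boolean.

The passage from streaming algorithms to lattices is due to [Gan08, LNW14, AHLW16]. Kallaugher and Price [KP20] show that reductions of this kind can fail on short or bounded streams.

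## 2 Preliminaries

**Notation.** We identify a graph with its edge vector, and a clustering with the disjoint union of cliques on its clusters. The cost of a clustering $P$ on $G$ is then $|G\triangle P|$, and $\mathrm{OPT}(G)$ is the minimum cost.

We write $\mathbb Z^X$ for the integer vectors supported on $X$. Throughout, $n$ and $N$ exceed a suitable constant, $s\ge1$, and $\ell=\ln N$. Entropy $\mathbb H$ and binary entropy $h$ are in nats.

### 2.1 Graph Sketches

A **deterministic linear sketch** is a fixed integer matrix $M$ with $r$ rows and $\binom n2$ columns, together with a recovery algorithm that sees only $M$ and $MG$. Recovery must succeed on every simple graph, with probability greater than $1/2$ if it is randomized.

The **size** of the sketch is $r\log_2Q$, where $Q=1+\binom n2\max|M_{ij}|$. For polynomially bounded entries this is $O(r\log n)$, as in [AKP25].

**Proposition 2.1** ([LMPV17]). Let $M$ have $m$ rows and independent uniform $\pm1$ entries. Let $T$ be a bounded set with Gaussian width $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$. With probability at least $1-2e^{-u^2}$,
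$$\sup_{x\in T}\big|\|Mx\|_2-\sqrt m\|x\|_2\big|=O\Big(w(T)+u\sup_{x\in T}\|x\|_2\Big).$$

**Proposition 2.2** ([Ban98], with the rounding of [LSV86]). Let $a_1,\dots,a_k\in\mathbb R^d$ have Euclidean norm at most $1$, and let $w\in\mathbb R^k$. There are $u_i\in\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$ with $\|\sum_i(u_i-w_i)a_i\|_\infty=O(\sqrt{\log 2d})$.

### 2.2 Lattices

Lattices may have any rank. The determinant of a lattice is its covolume in its span, and $\det\{0\}=1$. A sublattice of $\mathbb Z^N$ has a positive integer as its squared determinant. For sublattices $\Gamma,\Gamma'\subseteq\mathbb Z^N$ we use the standard inequality [Gra84]
$$\det(\Gamma\cap\Gamma')\det(\Gamma+\Gamma')\le\det\Gamma\,\det\Gamma'.\tag{1}$$

**Proposition 2.3** (Reverse Minkowski theorem [RS24]). If $\mathcal L\subset\mathbb R^d$ is a lattice whose sublattices all have determinant at least $1$, then $\sum_{y\in\mathcal L}e^{-\pi t^2\|y\|_2^2}\le3/2$ for $t=10(\log d+2)$.

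We need the following consequence, proved in Appendix A.

**Lemma 2.4.** Suppose a lattice $\Gamma\subset\mathbb R^N$ satisfies $\det\Gamma\le4^{\operatorname{rank}\Gamma-\operatorname{rank}\Gamma'}\det\Gamma'$ for every sublattice $\Gamma'$. Then every point of its span is within $\ell_\infty$-distance $O(\ell^{3/2})$ of $\Gamma$.

## 3 The Lower Bound: Proofs of Results 1 and 3

The following theorem supplies the hard instances.

**Theorem 1.** Let $\Lambda\subseteq\mathbb Z^{\binom n2}$ have index at most $e^s$, and put $N=\lfloor n/2\rfloor^2$. For some $k=O(n\sqrt s\log^7n)$, there are simple graphs $G,G'$ with $G-G'\in\Lambda$ such that:

1. $\mathrm{OPT}(G)\le k$ and $\mathrm{OPT}(G')\le k$;
2. $|G\triangle G'|\ge N-k$;
3. the values of some cut in $G$ and $G'$ differ by at least $N/2-k$.

Its main ingredient replaces a lattice by a real matrix of low rank, at the price of a few coordinates.

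**Theorem 2.** Let $\Lambda\subseteq\mathbb Z^N$ have index at most $e^s$. There are a set $I\subseteq[N]$ and a real matrix $\Xi$, with columns $(\xi_i)_{i\in I}$ and at most $N-|I|$ rows, such that:

1. $N-|I|=O(\ell^7\sqrt{sN})$;
2. $\operatorname{rank}\Xi\le s$, and $\|\xi_i\|_2\le\sqrt3$ for all $i$;
3. every ternary $u\in\mathbb Z^I$ with $\|\Xi u\|_\infty\le\ell^3$ is the restriction to $I$ of a ternary vector in $\Lambda$.

We first derive Theorem 1 from Result 3, and then Result 3 from Theorem 2. Section 4 proves Theorem 2.

### 3.1 Hard Graphs from Kernel Vectors

*Proof of Theorem 1.* Take disjoint vertex sets $V_1,V_2$ of size $\lfloor n/2\rfloor$, and leave any remaining vertex isolated. The subgroup $\Lambda\cap\mathbb Z^{V_1\times V_2}$ has index at most $e^s$ in $\mathbb Z^{V_1\times V_2}$. Give the vertices independent uniform signs $x_a$, and set $v_{ab}=x_ax_b$ for $(a,b)\in V_1\times V_2$.

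We check that $v$ is diffuse. Fix a matrix $A$ with rows $A_a$. By Hoeffding's inequality, except with probability $2\sqrt N/N^3$,
$$\Big|\sum_bA_{ab}x_b\Big|\le\sqrt{6\ell}\,\|A_a\|_2\quad\text{for all }a\in V_1.$$
Applying the inequality again to the signs on $V_1$ gives $|\langle A,v\rangle|\le6\ell\|A\|_F$, except with probability $2/N^3$. The total failure probability is below $N^{-2}$.

By Result 3, we can fix signs $x$ and a ternary $z\in\Lambda$, supported on $V_1\times V_2$, that differs from $v$ in at most $k$ places. In both $G$ and $G'$, join two vertices on the same side when their signs agree. Across the sides, put $ab$ in $G$ when $z_{ab}=1$, and in $G'$ when $z_{ab}=-1$. Then $G-G'=z$, which gives item 2.

Write $V_j^{\pm}$ for the sign classes. The clustering $\{V_1^+\cup V_2^+,\,V_1^-\cup V_2^-\}$ costs at most $k$ on $G$. The clustering $\{V_1^+\cup V_2^-,\,V_1^-\cup V_2^+\}$ costs at most $k$ on $G'$. This gives item 1.

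Finally, let $\delta(S)=\mathrm{cut}_G(S)-\mathrm{cut}_{G'}(S)$. Then
$$\delta(V_1^+\cup V_2^-)-\delta(V_1^+\cup V_2^+)=\langle z,v\rangle\ge N-2k,$$
which gives item 3. ∎

*Proof of Result 1.* Given a sketch of size $s$, let $\Lambda=\{z:Mz\equiv0\pmod Q\}$. Its index is at most $Q^r=2^s$. A ternary $z\in\Lambda$ has $\|Mz\|_\infty<Q$, so $Mz=0$. Hence the graphs of Theorem 1 have the same sketch.

Some clustering $P$ must therefore be $\alpha$-approximate for both, and
$$N-k\le|G\triangle P|+|G'\triangle P|\le2\alpha k.\tag{2}$$
Thus $k\ge N/(3\alpha)$, which means $s=\Omega(n^2/(\alpha^2\log^{14}n))$.

For the other term, the $2^{\Omega(n\log n)}$ graphs with optimum zero must all have different sketches. ∎

### 3.2 Kernel Vectors from a Real Matrix

*Proof of Result 3.* Take $I$ and $\Xi$ from Theorem 2, and restrict $v$ to $I$. Define
$$\kappa=12\ell,\qquad\Sigma=\Xi\Xi^\top+\kappa^2\mathrm{Id},\qquad\Pi=\Xi^\top\Sigma^{-1}\Xi.$$
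The matrix $\Pi$ has eigenvalues in $[0,1]$ and rank at most $s$. So $\operatorname{tr}\Pi\le s$, and row $i$ of $\Pi$ has norm at most $\sqrt{\Pi_{ii}}$. Also $\Pi_{ii}\le3/\kappa^2$, so $\eta_i:=6\ell\sqrt{\Pi_{ii}}$ is less than $1$.

Shrink $v$ to $v'_i=(1-\eta_i)v_i$, and let $w=v'-\Pi v'$. Then $\Xi w=\kappa^2\Sigma^{-1}\Xi v'$. The singular values of $\kappa^2\Sigma^{-1}\Xi$ have the form $\kappa^2\sigma/(\sigma^2+\kappa^2)\le\kappa/2$, so its rows have norm at most $6\ell$.

The coordinates of $\Pi v'$ and $\Xi w$ are at most $N$ fixed linear forms in $v$. Since $v$ is diffuse, with probability at least $1-1/N$,
$$|(\Pi v')_i|\le\eta_i\ \text{ for all }i\in I,\qquad\|\Xi w\|_\infty\le36\ell^2.$$
On this event $|w_i|\le1$ and $w_iv_i\ge1-2\eta_i$. By Cauchy–Schwarz, $\langle w,v\rangle\ge|I|-12\ell\sqrt{sN}$.

Apply Proposition 2.2 to $w$ with $a_i=(\xi_i,v_i)/2$. We obtain a ternary $u$ with
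$$\|\Xi u\|_\infty\le36\ell^2+O(\sqrt\ell)\le\ell^3,\qquad\langle u,v\rangle\ge|I|-O(\ell\sqrt{sN}).$$
Hence $u$ differs from $v$ in $O(\ell\sqrt{sN})$ coordinates of $I$. Theorem 2 extends $u$ to a ternary vector of $\Lambda$, adding at most $N-|I|$ disagreements. ∎

## 4 From a Lattice to a Real Matrix: Proof of Theorem 2

Fix $\Lambda$. Write $\varphi$ for the quotient map $\mathbb Z^N\to\mathbb Z^N/\Lambda$, and $\equiv$ for congruence modulo $\Lambda$. Let $\mathbf e_i$ be the $i$-th unit vector.

### 4.1 Short Relations over a Random Set

For $X\subseteq[N]$ and a sublattice $\Gamma\subseteq\Lambda\cap\mathbb Z^X$, define
$$\mathrm{val}^X_b(\Gamma)=b^{\,|X|-\operatorname{rank}\Gamma}\det\Gamma.$$
Let $\Psi(X)$ be the minimum of $\mathrm{val}^X_2$. Let $\Gamma_X$ be a minimizer of $\mathrm{val}^X_4$, and let $F_X\subseteq\mathbb R^X$ be its span.

The choice $\Gamma=\Lambda\cap\mathbb Z^X$ has value at most $e^s$. Hence $1\le\Psi(X)\le e^s$, and $F_X$ has codimension at most $s$ in $\mathbb R^X$. By minimality, $\Gamma_X$ satisfies the hypothesis of Lemma 2.4.

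Call $i\notin X$ **bad** for $X$ if $\Psi(X\cup\{i\})\ge2\Psi(X)$.

**Lemma 4.1.** The function $\Psi$ is monotone. If $i\notin X$ is not bad for $X$, then $\mathbf e_i\equiv r$ for some $r\in\mathbb Z^X$ at Euclidean distance less than $\sqrt3$ from $F_X$.

*Proof.* Let $\Gamma$ attain $\Psi(X\cup\{i\})$, and let $\Gamma'=\Gamma\cap\mathbb Z^X$. If $\Gamma=\Gamma'$, then $\Psi(X\cup\{i\})=2\,\mathrm{val}_2^X(\Gamma)\ge2\Psi(X)$, so $i$ is bad.

Otherwise $\Gamma=\Gamma'+\mathbb Z(c\,\mathbf e_i-r)$ for an integer $c\ge1$ and some $r\in\mathbb Z^X$. Then
$$\Psi(X\cup\{i\})=\mathrm{val}^X_2(\Gamma')\sqrt{c^2+\operatorname{dist}(r,\operatorname{span}\Gamma')^2}\ \ge\ \Psi(X).$$
This proves monotonicity. If $i$ is not bad, the same identity gives
$$c=1,\qquad\operatorname{dist}(r,\operatorname{span}\Gamma')<\sqrt3,\qquad\mathrm{val}^X_2(\Gamma')<2\Psi(X).$$

It remains to show that $\Gamma'\subseteq F_X$. Put
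$$j=\operatorname{rank}(\Gamma'+\Gamma_X)-\operatorname{rank}\Gamma_X=\operatorname{rank}\Gamma'-\operatorname{rank}(\Gamma'\cap\Gamma_X).$$
Minimality of $\Gamma_X$ gives $\det(\Gamma'+\Gamma_X)\ge4^j\det\Gamma_X$. By (1), $\det\Gamma'\ge4^j\det(\Gamma'\cap\Gamma_X)$. Therefore
$$\mathrm{val}^X_2(\Gamma')\ge2^j\,\mathrm{val}^X_2(\Gamma'\cap\Gamma_X)\ge2^j\Psi(X),$$
which forces $j=0$. ∎

**Lemma 4.2.** For any $E\subseteq[N]$ and $p_0\in(0,1]$, there is $p\in(0,p_0]$ with the following property. If $R$ contains each element of $E$ independently with probability $p$, then in expectation at most $2s/p_0$ elements of $E\setminus R$ are bad for $R$.

*Proof.* Give the elements of $E$ independent uniform arrival times in $[0,1]$. Let $R(p)$ be the set that has arrived by time $p$. Since $\Psi$ is monotone and lies in $[1,e^s]$, at most $s/\ln2\le2s$ elements are bad for the set of their predecessors. Taking expectations,
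$$\int_0^{p_0}\sum_{i\in E}\Pr\big[i\text{ is bad for }R(p)\setminus\{i\}\big]\,dp\le2s.$$
So the integrand is at most $2s/p_0$ for some $p\in(0,p_0]$. The integrand bounds the required expectation. ∎

### 4.2 A Counting Bound for Stuck Sets

Set $\lambda=1/(2400\ell^2)$ and $\beta=1/(4800\ell^3)$. For $X\subseteq[N]$, let $A_X=\varphi(\{0,1\}^X)$.

**Definition 4.3.** Let $B$ and $E$ be disjoint subsets of $[N]$. We call $B$ an **absorber** for $E$ if
$$|A_{B\cup U}|\le e^{\lambda|U|}|A_B|\quad\text{for all }U\subseteq E.$$
For $Z\subseteq E$, a nonempty $D\subseteq Z$ is **stuck** in $(Z,B)$ if no ternary $z\in\Lambda$ supported on $Z\cup B$ is nonnegative on $D$ and has $\sum_{i\in D}z_i\ge\beta|D|$.

So if $D$ is not stuck, at least a $\beta$ fraction of it can be traded for a ternary vector on $(Z\setminus D)\cup B$.

**Lemma 4.4.** Let $B$ be an absorber for $E$. For every $Z\subseteq E$ and $d\ge1$, at most $e^d$ sets of size $d$ are stuck in $(Z,B)$.

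*Proof.* Suppose there are more, and let $D$ be uniform among them, so that $\mathbb H(D)>d$. Write $\mu_i=\Pr[i\in D]$. For $x\in[0,1]$ we use the elementary bounds
$$x(1-x)\le h(x)\le6\ell\,x(1-x)+h(N^{-2}),\qquad N\,h(N^{-2})\le\frac1{12\ell}.\tag{3}$$

**Step 1: choosing a scale.** For $0\le j\le2\log_2N$, let $U_j=\{i:2^{-j-1}<\mu_i\le2^{-j}\}$. There are at most $3\ell$ such classes. The other coordinates have $\mu_i\le N^{-2}$, so their total entropy is below $1/2$. By subadditivity, some class $U=U_j\subseteq Z$ has $\mathbb H(D\cap U)\ge d/(6\ell)$. Put $q=2^j$. Since $\sum_i\mu_i=d$, we have $|U|\le2qd$.

Reveal $D\cap U$ one coordinate at a time. Let $\pi_i$ be the conditional probability that $i\in D$ given the earlier coordinates. The chain rule and (3) give
$$\sum_{i\in U}\mathbb E[\pi_i(1-\pi_i)]\ge\frac d{72\ell^2}.\tag{4}$$

**Step 2: there are many unions.** Let $D_1,\dots,D_q$ be independent copies of $D$, with conditional probabilities $\pi_{a,i}$. Let $W=U\cap\bigcup_aD_a$. Given the earlier coordinates of all copies, $i\in W$ has probability $x_i=1-\prod_a(1-\pi_{a,i})$.

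This is at least the probability that exactly one copy contains $i$. Hence
$$x_i(1-x_i)\ge\sum_a\pi_{a,i}(1-\pi_{a,i})\prod_{b\ne a}(1-\pi_{b,i})^2.$$
The copies are independent, and $\mathbb E(1-\pi_{b,i})^2\ge(1-\mu_i)^2\ge(1-1/q)^2$. So each product over $b\ne a$ has expectation at least $e^{-2}$. Conditioning does not increase entropy, so (3) and (4) yield
$$\mathbb H(W)\ge\sum_{i\in U}\mathbb E\,h(x_i)\ge\frac{qd}{72e^2\ell^2}\ge\frac{qd}{600\ell^2}.$$
Thus the family $\mathcal W$ of possible values of $W$ has at least $\exp(qd/(600\ell^2))$ members.

**Step 3: two unions collide.** Map $\mathcal W\times A_B$ to $A_{B\cup U}$ by $(W,g)\mapsto\varphi(\mathbf 1_W)+g$. Since $B$ is an absorber, some fiber has size at least
$$|\mathcal W|\,e^{-\lambda|U|}\ge\exp\big(qd/(1200\ell^2)\big).$$
Different members of a fiber have different sets $W$. A Hamming ball of radius $\rho$ has at most $(N+1)^\rho\le e^{2\ell\rho}$ points. So the fiber contains sets $W,W'$ with $|W\triangle W'|\ge qd/(2400\ell^3)$. After swapping them if necessary, $|W\setminus W'|\ge\beta qd$.

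Because $W$ and $W'$ come from one fiber, there are $C,C'\subseteq B$ with
$$z:=\mathbf 1_{W\cup C}-\mathbf 1_{W'\cup C'}\in\Lambda.$$
This vector is ternary and supported on $U\cup B$.

Write $W=U\cap\bigcup_aD_a$ for $q$ stuck sets $D_a$. One of them contains at least $\beta d$ elements of $W\setminus W'$, and $z=1$ on those elements. Moreover, $z\ge0$ on $D_a\cap U\subseteq W$, and $z=0$ on $D_a\setminus U$. So this $D_a$ is not stuck, a contradiction. ∎

### 4.3 Concluding the Proof of Theorem 2

*Proof of Theorem 2.* Set
$$L=\lceil2\ell^3\rceil,\quad J=\lceil2\ell/\beta\rceil,\quad T=2LJ=O(\ell^7),\quad K=30T,\quad p_0=\ell^{-7}\sqrt{s/N}.$$
We may assume $s\le cN/\ell^{14}$ for a small constant $c$, since otherwise $I=\emptyset$ works. Then $p_0(1+KT)\le1$.

**Absorbers.** For $t=1,\dots,T$, choose $B_t$ to maximize $\ln|A_B|-\lambda|B|$ over sets $B$ disjoint from $B_1,\dots,B_{t-1}$. Comparison with the empty set gives $|B_t|\le s/\lambda$. Let $E=[N]\setminus\bigcup_tB_t$. By maximality, each $B_t$ is an absorber for $E$. Their total size is $O(s\ell^9)=O(\ell^7\sqrt{sN})$.

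**Random sets.** Take $p$ from Lemma 4.2. Form disjoint sets $R,R_1,\dots,R_T$ by assigning the elements of $E$ independently. An element goes to $R$ with probability $p$, to each $R_t$ with probability $Kp$, and otherwise to none of them.

Fix $t$. We bound the expected number of sets $D\subseteq R$ that are stuck in $(D\cup R_t,B_t)$. Given an assignment and such a $D$, move $D$ from $R$ to $R_t$. This multiplies the probability of the assignment by $K^{|D|}$, and it is reversible given $D$. In the new assignment, $D$ is stuck in $(R_t,B_t)$. By Lemma 4.4, the expected number is at most
$$\sum_{d\ge1}(e/K)^d\le\frac1{4T}.$$

By a union bound over $t$, and Markov's inequality, some assignment satisfies all of the following.

- **(a)** For every $t$, no $D\subseteq R$ is stuck in $(D\cup R_t,B_t)$.
- **(b)** $|R|+\sum_t|R_t|=O(p_0KTN)=O(\ell^7\sqrt{sN})$.
- **(c)** At most $O(s/p_0)=O(\ell^7\sqrt{sN})$ elements of $E\setminus R$ are bad for $R$.

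Fix such an assignment, and let $Y=\bigcup_t(R_t\cup B_t)$.

**Claim 4.5.** Every $y\in\mathbb Z^R$ with $\|y\|_\infty\le L$ is congruent to a ternary vector supported on $Y$.

*Proof.* Write $y=\sum_{j=1}^L(\mathbf 1_{\{y\ge j\}}-\mathbf 1_{\{y\le-j\}})$. Give each of these $2L$ sets its own $J$ indices $t$.

Let $D$ be one of the sets, and suppose it is nonempty. Take one of its unused indices $t$. By (a), some $D'\subseteq D$ with $|D'|\ge\beta|D|$ has $\mathbf 1_{D'}$ congruent to a ternary vector on $R_t\cup B_t$. Replace $D$ by $D\setminus D'$ and repeat. Since $N(1-\beta)^J<1$, the set is empty within $J$ rounds.

All the ternary vectors produced have disjoint supports. Hence their signed sum is ternary, and it is congruent to $y$. ∎

**The matrix.** Let $I$ consist of the elements of $[N]\setminus(R\cup Y)$ that are not bad for $R$. Item 1 follows from (b), (c) and the size of the absorbers.

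For $i\in I$, take $r_i\in\mathbb Z^R$ with $r_i\equiv\mathbf e_i$ from Lemma 4.1. Let $\xi_i\in\mathbb R^R$ be the orthogonal projection of $r_i$ onto $F_R^\perp$. Then $\Xi$ has $|R|\le N-|I|$ rows, and item 2 holds.

For item 3, let $u\in\mathbb Z^I$ be ternary with $\|\Xi u\|_\infty\le\ell^3$, and put $r=\sum_iu_ir_i$. Then $u\equiv r$ and $r-\Xi u\in F_R$. Lemma 2.4 gives $g\in\Gamma_R\subseteq\Lambda$ with $\|r-\Xi u-g\|_\infty\le\ell^3$.

Thus $y=r-g\in\mathbb Z^R$ satisfies $y\equiv u$ and $\|y\|_\infty\le L$. By Claim 4.5, $y\equiv f$ for a ternary $f$ supported on $Y$. Since $Y$ and $I$ are disjoint, $u-f$ is a ternary vector of $\Lambda$ that restricts to $u$. ∎

## 4′ A Matching Sketch: Proof of Result 2

The upper bound also recovers a simple graph and passes it to a classical algorithm. Here the recovered graph is close to the input in Hamming distance.

**Theorem 3.** There is a constant $C$ such that, for every $m\ge Cn\ln n$, some deterministic linear sketch of size $O(m\log n)$ recovers from every $G$ a simple graph $H$ with
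$$|G\triangle H|=O\big(\mathrm{OPT}(G)^2\ln n/m\big).$$
If $\mathrm{OPT}(G)\le m/\sqrt{\ln n}$, then $H=G$. If $m\ge n^{3/2}$, recovery takes polynomial time.

*Proof.* Let $\mathcal K\subseteq\mathbb R^{\binom n2}$ consist of the off-diagonal parts of positive semidefinite matrices with unit diagonal. It contains every clustering.

**Linear sketch.** There is a sign matrix $M$ with $m$ rows such that
$$\begin{aligned}
\|Mz\|_2&\le\sqrt{mk}+O(k\sqrt{\ln n})&&\text{for all }k\text{ and all ternary }z\text{ with }k\text{ nonzeros},\\
\|M(P-P')\|_2&\ge\tfrac12\sqrt m\,\|P-P'\|_2&&\text{for all clusterings }P,P',\\
\|M(X-X')\|_2&\ge\sqrt m\,\|X-X'\|_2-O(n^{3/2})&&\text{for all }X,X'\in\mathcal K.
\end{aligned}$$
To see this, apply Proposition 2.1 with $u=2\sqrt{\ln n}$ to the following sets, and take a union bound.

- For each $k$, the ternary vectors with $k$ nonzeros. There are at most $n^{2k}$ of them, each of norm $\sqrt k$, so the width is $O(k\sqrt{\ln n})$.
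- The normalized differences of distinct clusterings. These are at most $n^{2n}$ unit vectors, so the width is $O(\sqrt{n\ln n})$.
- The set $\mathcal K-\mathcal K$. Its radius is $O(n)$. Its width is $O(n^{3/2})$, because the matrices defining $\mathcal K$ have trace $n$ and a symmetric Gaussian matrix has expected operator norm $O(\sqrt n)$.

We store $MG$. For a parameter $b=O(m)$, we also store $2b$ Reed–Solomon syndromes of $G$ modulo a prime of order $n^2$. Such syndromes determine any ternary vector with at most $b$ nonzeros, in polynomial time. (If $2b\ge\binom n2$, we store $G$ itself.)

**Recovery from the sketch.** Let $X$ minimize $\|MX-MG\|_2$ over all clusterings. If $m\ge n^{3/2}$, minimize over $\mathcal K$ instead, up to additive error $1$. This is a semidefinite program and takes polynomial time.

Let $P$ be an optimal clustering, with cost $k$. Then $\|M(X-P)\|_2\le2\|M(G-P)\|_2+1$. In both cases, the properties of $M$ give
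$$\|X-P\|_2^2=O(m+k^2\ln n/m).$$
Here we used $k\le m+k^2/m$ and, in the second case, $n^3/m\le m$.

Threshold $X$ at $1/2$ to get a graph $H_0$. Since $|H_0\triangle P|\le4\|X-P\|_2^2$, we have $|H_0\triangle G|\le C_0(m+k^2\ln n/m)$ for an integer constant $C_0$.

Set $b=2C_0m$, and compute the syndromes of $G-H_0$ by linearity. If they decode to a vector $z$ with at most $b$ nonzeros for which $H_0+z$ is a simple graph, output $H=H_0+z$. Otherwise output $H=H_0$.

If $k\le m/\sqrt{\ln n}$, then $G-H_0$ has at most $b$ nonzeros, so $H=G$. Otherwise $m<k^2\ln n/m$, and so $|H\triangle G|\le b+|H_0\triangle G|=O(k^2\ln n/m)$. ∎

*Proof of Result 2.* For $\alpha<5$, store the whole graph. Otherwise, recover $H$ by Theorem 3, and run the deterministic polynomial-time $4$-approximation of [CGW05] on it.

Let $k=\mathrm{OPT}(G)$. On $G$, the output costs at most $4k+5|G\triangle H|$, which is zero when $k=0$. It also costs at most $n^2$. For $k>0$, the ratio is therefore at most
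$$\min\Big\{4+O\Big(\frac{k\ln n}m\Big),\ \frac{n^2}k\Big\}\le4+O\Big(n\sqrt{\frac{\ln n}m}\Big).$$
This is at most $\alpha$ when $m=C'(n+n^2/\alpha^2)\ln n$ for a large constant $C'$. If $\alpha\le n^{1/4}$, then $m\ge n^{3/2}$, so recovery takes polynomial time. ∎

## 5 Cuts and Streams

*Proof of Corollary 1.1.* Suppose the size is at most $cn^2/\log^{14}n$ for a small constant $c$. As in the proof of Result 1, Theorem 1 gives two graphs with the same sketch, now with $k\le N/20$. The values of some cut differ by at least $0.45N>n^2/10$. No estimate is within $n^2/20$ of both. ∎

*Proof of Corollary 1.2.* We use the automaton argument of [Gan08, LNW14, AHLW16]. Suppose the algorithm has at most $2^s$ states, and define any missing transitions arbitrarily. The *net* of an update sequence is its sum in $\mathbb Z^{\binom n2}$.

For a state $\sigma$, let $\mathcal R(\sigma)$ be the set of states reachable by sequences of net zero. Choose $\sigma^*\in\mathcal R(\sigma)$ with $|\mathcal R(\sigma^*)|$ minimum. Then every state of $\mathcal R(\sigma^*)$ can return to $\sigma^*$ with net zero. Let $\Lambda_\sigma$ be the set of nets of loops at $\sigma^*$. It is closed under addition.

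Suppose sequences of nets $a$ and $b$ lead from $\sigma^*$ to the same state. Continuing with net $-b$ reaches a state of $\mathcal R(\sigma^*)$, from which we can return. Hence $a-b\in\Lambda_\sigma$. Taking the first sequence to be empty shows that $\Lambda_\sigma$ is a group. The general case shows that its index is at most $2^s$.

Apply Theorem 1 to $\Lambda_\sigma$ to obtain $G_\sigma$ and $G'_\sigma$. Starting from $\sigma$, move to $\sigma^*$ with net zero, optionally run a loop of net $G_\sigma-G'_\sigma$, and then insert $G'_\sigma$. These two sequences have nets $G_\sigma$ and $G'_\sigma$, and they end in the same state.

Let $\Delta$ exceed the lengths of these sequences for all the finitely many states $\sigma$. Insert every vertex pair $\Delta$ times, reaching some state $\sigma$. Run either of its two sequences, and then delete every pair $\Delta$ times.

Both streams keep all multiplicities nonnegative. They end at $G_\sigma$ and $G'_\sigma$ with the same output. Inequality (2) now gives the bound. ∎

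## Appendix A: Omitted Proofs

*Proof of Lemma 2.4.* This is the standard smoothing argument [MR07]. Work in the span $F$ of $\Gamma$, which we may assume is nonzero.

A primitive rank-$j$ sublattice $\mathcal L$ of the dual $\Gamma^*$ has determinant $\det(\Gamma\cap\mathcal L^\perp)/\det\Gamma\ge4^{-j}$. Hence Proposition 2.3 applies to $4\Gamma^*$. For some $\sigma=O(\ell)$, it gives
$$\sum_{y\in\Gamma^*\setminus\{0\}}e^{-\pi\sigma^2\|y\|_2^2}\le\frac12.$$

Write $\rho(S)=\sum_{g\in S}e^{-\pi\|g\|_2^2/\sigma^2}$. By Poisson summation, $\rho(\Gamma-c)\in(1\pm\frac12)\,\sigma^{\dim F}/\det\Gamma$ for every $c\in F$.

Fix $c\in F$, and sample $g\in\Gamma-c$ with probability proportional to $e^{-\pi\|g\|_2^2/\sigma^2}$. For $a\in F$, completing the square gives
$$\mathbb E\,e^{2\pi\langle g,a\rangle/\sigma^2}=e^{\pi\|a\|_2^2/\sigma^2}\,\frac{\rho(\Gamma-c-a)}{\rho(\Gamma-c)}\le3e^{\pi\|a\|_2^2/\sigma^2}.$$

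Let $a$ be the projection of $\pm\tau\mathbf e_i$ onto $F$. Markov's inequality gives $\Pr[|g_i|\ge\tau]\le6e^{-\pi\tau^2/\sigma^2}$. For $\tau=\sigma\sqrt\ell$, these probabilities sum over all $i$ to less than $1$. So some $g\in\Gamma-c$ has $\|g\|_\infty\le\tau=O(\ell^{3/2})$. ∎
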